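# The critical internal uncertainty of a 1-D wave equation under boundary feedback with positive reaction time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou and Weiss stabilize an unstable string from its two end displacements, whatever the size of an unknown nonlinearity $f$ acting at the control boundary. Their compensator cancels $f$ instantaneously. We determine what is possible when the controller has a positive reaction time, however short. For globally Lipschitz $f$ with $|f(X)|\le L\|X\|$ in the energy norm, and no external disturbance, we find the exact supremum of the decay rates that can be guaranteed uniformly in $f$. It is positive if and only if $L<1/2$ for the negative spring, and $L<|1-q|/(2\sqrt{1+q^2})$ for the negative damper. Linear controllers using the two displacements approach this supremum. Above the threshold, every such controller, even a nonlinear one measuring the full state, is destabilized by a time-invariant $f$ whose Lipschitz constant is bounded independently of the constant reaction time. For initial states in $H^2\times H^1$, a large Lipschitz constant $\Lambda$ can be handled with reaction time $h_0e^{-\beta t}$, and the required exponent $\beta$ is of order $\Lambda^2$.

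## 1. Introduction

Our plant is the unstable wave equation studied by Zhou and Weiss (2017a,b):

$$
\left\{\begin{aligned}
&w_{tt}(x,t)=w_{xx}(x,t),\quad 0<x<1,\ t>0,\\
&w_x(0,t)=-qw(0,t),\\
&w_x(1,t)=u(t)+F(t),\qquad F(t)=f(X(t))+d(t),\\
&y_0(t)=w(0,t),\qquad y_1(t)=w(1,t).
\end{aligned}\right.\tag{1}
$$

Here $q>0$, $u$ is the control and $y_0,y_1$ are measured. The unknown functional $f$ is the internal uncertainty, and $d$ is an external disturbance. The state $X(t)=(w(\cdot,t),w_t(\cdot,t))$ starts from $X_0$ and lies in $\mathbb H=H^1(0,1)\times L^2(0,1)$, with

$$\|(\phi_1,\phi_2)\|^2=\phi_1(0)^2+\int_0^1(\phi_1'^2+\phi_2^2)\,dx .$$

The anti-stable plant, with $w_x(0,t)=-qw_t(0,t)$, is treated at the end of the paper.

Zhou and Weiss obtain exponential decay of $X$ for every continuous $f$. In their closed loop, the variables that determine $w$ solve an autonomous system in which $F$ does not appear (Zhou and Weiss, 2017a, Theorem 3.1). Thus $u=w_x(1,\cdot)-F$ follows $F$ with no lag. We ask how large $f$ may be if the controller needs some time to react.

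A *controller with reaction time* $h(t)=h_0e^{-\beta t}$, where $h_0>0$ and $\beta\ge0$, is any rule that assigns an input $u\in L^2_{loc}[0,\infty)$ to each state trajectory, subject to one condition. For each $T>0$, the restriction $u|_{[0,T]}$ is determined by $X|_{[0,T-h(T)]}$, and is fixed in advance if $T<h(T)$. The rule may be nonlinear, adaptive or discontinuous, and the designer may take $h_0$ as small as desired. The main case is that of constant reaction time, $\beta=0$.

We use two classes of uncertainties:

- $\mathcal F_L$ consists of the globally Lipschitz $f:\mathbb H\to\mathbb R$ with $|f(X)|\le L\|X\|$.
- $\mathrm{Lip}_\Lambda$ consists of the $f$ with $f(0)=0$ and Lipschitz constant at most $\Lambda$.

A controller *guarantees the rate* $\mu\in\mathbb R$ on a class if there is an $M$ such that, when $d=0$,

$$\|X(t)\|\le Me^{-\mu t}\|X_0\|$$

for all $f$ in the class, all $X_0\in\mathbb H$ and all $t\ge0$.

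We prove that the supremum of the rates that can be guaranteed on $\mathcal F_L$, $L>0$, is the real root of

$$L^2\,\frac{e^{4\mu}-1}{\mu}=1,$$

where the quotient is $4$ at $\mu=0$. So a positive rate can be guaranteed exactly when $L<1/2$, whatever $q$ is. On $\mathrm{Lip}_\Lambda$, with constant reaction time, stabilization is possible for $\Lambda<1/2$ and impossible for $\Lambda>\sqrt{7/5}$. We do not determine the exact threshold for this second class.

For $F=0$, output feedback stabilization of (1) goes back to Krstic et al. (2008). Infinite-dimensional estimators that cancel the disturbance were developed by Feng and Guo (2017) and Zhou and Weiss (2017a,b). Humaloja and Paunonen (2026) extend the method to a class of abstract boundary control systems, with no bound on the size of the nonlinearity. Sufficient conditions that do restrict the nonlinearity are given by Apkarian and Noll (2020) for an anti-stable wave equation, and by Katz and Mironchenko (2025) for sampled-data control of infinite-dimensional systems.

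Datko et al. (1986) and Logemann et al. (1996) show that a small delay inserted in a given stabilizing loop can destroy stability. Our question is different, because the delay is known and we optimize over all controllers. Indeed, for $L<1/2$ a small reaction time is no obstacle.

The closest results in spirit concern the capability of feedback. Xie and Guo (2000) found the critical Lipschitz constant $3/2+\sqrt2$ for scalar discrete-time systems. For scalar differential equations with sampling period $h$, the limitation involves the product $\Lambda h$ (Xue and Guo, 2002; Guo, 2002), so it disappears as $h\to0$. For (1) it persists. To our knowledge, no such threshold has been obtained before for a wave equation.

From Xie and Guo we borrow the idea of defining the bad nonlinearity along the trajectory and extending it afterwards. The new step is to make an unpredictable signal a uniformly Lipschitz function of the state of the string, however large or rough the control is.

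Section 2 constructs a predictor from the two displacements, and Section 3 gives the controller. Section 4 constructs the destabilizing uncertainty and proves the threshold. Section 5 deals with shrinking reaction times, and Section 6 with the negative damper.

## 2. Predictor design

Write the solution in terms of travelling waves:

$$w_t+w_x=2p(t+x-1),\qquad w_t-w_x=2g(t-x).$$

Then (1) is equivalent to

$$
\left\{\begin{aligned}
p(t)&=g(t-1)+u(t)+F(t),\\
g(t)&=rp(t-1)+\sigma y_0(t),\\
\dot y_0(t)&=p(t-1)+g(t),
\end{aligned}\right.\tag{2}
$$

with $r=1$ and $\sigma=q$. Also $\dot y_1(t)=p(t)+g(t-1)$. To cover the negative damper later, we allow any $\sigma\ge0$ and any real $r\notin\{0,-1\}$ in Sections 2–5.

Set $z(t)=y_0(t+1)/(1+r)$ and $G(t)=g(t+1)$. Then

$$\dot z=\sigma z+p,\qquad G=rp+\sigma(1+r)z,\tag{3}$$

$$\|X(t)\|^2=y_0(t)^2+2\int_{t-1}^tp^2\,ds+2\int_{t-2}^{t-1}G^2\,ds.\tag{4}$$

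**Lemma 2.1.** *For $X_0\in\mathbb H$ and $u+F\in L^2_{loc}$, system (2) has a unique solution $X\in C([0,\infty);\mathbb H)$. There is $C_0=C_0(r,\sigma)\geq1$ such that*

$$\|X(t)\|^2\le C_0e^{C_0(t-t')}\|X(t')\|^2+C_0\int_{t'}^te^{C_0(t-s)}\nu(s)^2\,ds\tag{5}$$

*for $t\ge t'\ge0$, both with $\nu=u+F$ and with $\nu=p$.*

**Proof.** On $[t',t'+1]$, the functions $p(t-1)$ and $g(t-1)$ are given by $X(t')$. So $y_0$ solves a scalar linear ODE, and $g$ and $p$ follow from (2). On this interval, $\|X(t)\|^2\le C\|X(t')\|^2+4\int_{t'}^t\nu^2$ for either choice of $\nu$. Iteration gives (5). Continuity follows from the continuity of translations in $L^2$. □

For globally Lipschitz $f$ and $d\in L^\infty_{loc}$, any controller with reaction time $h$ gives a unique global closed-loop solution. Indeed, split $[0,T]$ into steps of length at most $h(T)$. On each step $u$ is already known, and Picard iteration applies by (5).

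From (2) and (3) we get

$$g(t)=\frac{r\dot y_0(t)+\sigma y_0(t)}{1+r},\qquad
z(t)=\frac{e^\sigma y_0(t)}{1+r}+\int_{t-1}^te^{\sigma(t-s)}p(s)\,ds.\tag{6}$$

The second formula is a predictor of the usual type (Artstein, 1982). It shows that $z(t)$ is a bounded linear functional of $X(t)$, and we enlarge $C_0$ so that $|z(t)|\le C_0\|X(t)\|$. Since $p(s)=\dot y_1(s)-g(s-1)$, for $t\ge2$ the value $z(t)$ can be computed from $y_0,y_1$ on $[t-2,t]$.

Our results are expressed through the function

$$\kappa(\mu)=\Big(2\int_0^1e^{2\mu s}ds+2r^2\int_1^2e^{2\mu s}ds\Big)^{1/2}.\tag{7}$$

It is an increasing bijection from $\mathbb R$ onto $(0,\infty)$.

## 3. Controller design and exponential stability of the closed-loop system

We take $u=0$ on $[0,3)$ and

$$u(t)=-g(t-1)-kz(t-h_0),\qquad t\ge3,\tag{8}$$

where $k\ge1$, $0<h_0\le k^{-2}$, and $g,z$ are computed from (6). This controller is linear, uses only $y_0$ and $y_1$, and has constant reaction time $h_0$.

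Its first term is the familiar cancellation of the reflection at the actuated end. That term differentiates $y_0$ and uses the exact travel time. We make no claim of robustness to noise or to errors in the travel time.

**Theorem 3.1.** *Suppose that $\mu\in\mathbb R$, $L,K\ge0$ and $L\kappa(\mu)<1$. For every sufficiently large $k$ there is an $M$ with the following property. Let $0<h_0\le k^{-2}$, let $d\in L^\infty_{loc}$, and let $f$ be globally Lipschitz with*

$$|f(\phi_1,\phi_2)|\le L\|(\phi_1,\phi_2)\|+K\max|\phi_1| .$$

*Then every solution under the feedback (8) satisfies*

$$\|X(T)\|\le Me^{-\mu T}\Big(\|X_0\|+\operatorname*{ess\,sup}_{0\le s\le T}e^{\mu s}|d(s)|\Big),\qquad T\ge0.\tag{9}$$

Since $K$ is arbitrary, uncertainty bounded by the displacement alone may have any size.

**Proof.** Fix $T$ and let $D$ be the bracket in (9). Constants $C$ depend only on $r,\sigma,\mu$. Constants $C_k$ may also depend on $k,L,K$. Assume $k\ge2(\sigma+|\mu|)$.

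For $t\ge3$ we have $p(t)=F(t)-kz(t-h_0)$. Apply (5) with $\nu=F$ on $[0,3]$ and with $\nu=p$ afterwards. Gronwall's inequality for $\sup_{s\le t}\|X(s)\|^2$ gives $\|X\|,|F|,|z|\le C_kD$ on $[0,\min(T,6)]$. We may therefore assume $T>6$. Then also $|\dot z|\le C_kD$ on $[3,6]$.

Put $\widetilde F(t)=F(t)+k(z(t)-z(t-h_0))$. For $t\ge3$,

$$\dot z=(\sigma-k)z+\widetilde F,\qquad \widetilde F=p+kz.\tag{10}$$

Write $[\phi]=\operatorname{ess\,sup}_{4\le t\le T}e^{\mu t}|\phi(t)|$. Variation of constants gives

$$[z]\le 2[\widetilde F]/k+C_kD,\qquad [\dot z]\le3[\widetilde F]+C_kD.$$

Since $kh_0\le1/k$, it follows that $[\widetilde F]\le[F]+3e^{|\mu|}[\widetilde F]/k+C_kD$. Hence, for large $k$,

$$[\widetilde F]\le Q,\qquad [z]\le2Q/k,\qquad\text{where }Q=(1+C/k)[F]+C_kD.\tag{11}$$

Next we show that the feedback hardly amplifies $F$ in mean square. By (3) and (10),

$$\widetilde F^2=p^2+k(z^2)'+k(k-2\sigma)z^2\ge p^2+k(z^2)'.$$

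For $4\le t'\le T-1$, integration and (11) yield

$$\int_{t'}^{t'+1}p^2\,ds\le\int_{t'}^{t'+1}\widetilde F^2\,ds+kz(t')^2\le(1+C/k)\,Q^2\int_{t'}^{t'+1}e^{-2\mu s}ds .$$

Together with (3), (4) and $y_0(t)=(1+r)z(t-1)$, this gives

$$\|X(t)\|\le(\kappa(\mu)+C/k)\,Qe^{-\mu t},\qquad 6\le t\le T.\tag{12}$$

Moreover,

$$w(x,t)=y_0(t)+\int_{t-1}^{t-1+x}p\,ds-\int_{t-1-x}^{t-1}G\,ds.$$

Substituting $p=\dot z-\sigma z$ and (3), we obtain, for the same $t$,

$$\max_x|w(x,t)|\le C\max_{[t-2,t]}|z|\le CQe^{-\mu t}/k.$$

The bound on $f$ now implies

$$[F]\le\big(L\kappa(\mu)+C(L+K)/k\big)[F]+C_kD.$$

For large $k$ the coefficient of $[F]$ is less than $1$. As $[F]$ is finite, $[F]\le C_kD$, and (12) proves (9). □

## 4. Destabilizing uncertainty and the critical constant

We shall drive the plant with a train of short pulses whose signs the controller cannot foresee. For this signal to be a Lipschitz function of the state, the trajectory must keep away from all of its own past. The next lemma provides this separation.

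### 4.1 Pulse design

Fix $0<\theta\le3/14$ and define

$$\psi(t)=\max\Big\{0,\min\Big(1,\frac t\theta,\frac{1-t}\theta\Big)\Big\},\qquad \omega(\tau)=\min\Big(2,\frac\tau\theta\Big),$$

$$a_\theta=\|\psi\|_{L^2}=\sqrt{1-4\theta/3},\qquad b_\theta=\sqrt{5\theta/6}.$$

Note that $2b_\theta\le a_\theta\le1$. Write $\Delta_\tau\phi(t)=\phi(t)-\phi(t-\tau)$. For $\xi\in\{-1,1\}^N$ let

$$\Phi_\xi(t)=\sum_{j=0}^{N-1}\xi_j\psi(t-j).$$

Then $|\Phi_\xi|\le1$ and $|\Delta_\tau\Phi_\xi|\le\omega(\tau)$.

We use the inequality of McDiarmid (1989). If $Z$ is a function of independent variables, and changing the $j$th variable changes $Z$ by at most $\rho_j$, then

$$\mathbf P(Z\le\mathbf EZ-s)\le\exp\Big(-2s^2\Big/\sum_j\rho_j^2\Big),\qquad s>0.$$

**Lemma 4.1.** *For each $\varepsilon\in(0,1)$ there are $c>0$ and $N_*$, depending only on $\varepsilon$ and $\theta$, with the following property. For any $N\ge N_*$ and any $P_1,P_2\in L^2_{loc}(\mathbb R)$ there is $\xi\in\{-1,1\}^N$ such that, for both $P=P_1$ and $P=P_2$,*

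$$\|P+\Phi_\xi\|_{L^2(0,N)}\ge(1-\varepsilon)a_\theta\sqrt N,\tag{13}$$

$$\|\Delta_\tau(P+\Phi_\xi)\|_{L^2(0,N)}\ge(1-\varepsilon)b_\theta\,\omega(\tau)\sqrt N\qquad\text{for all }0<\tau\le e^{cN}.\tag{14}$$

**Proof.** Choose the signs independently and uniformly, and write $\Phi=\Phi_\xi$. Let $\eta\in(0,1)$ be small, put $c=\eta^2/1600$, and fix $P$.

*Step 1: small lags.* It suffices to prove (14) for $\tau\ge\theta$, with the norm taken over $(1,N)$. Indeed, for $\tau<\theta$ take $m=\lceil\theta/\tau\rceil$. Then $\theta\le m\tau<2\theta$ and $\omega(m\tau)=m\omega(\tau)$, while telescoping gives

$$\|\Delta_{m\tau}\phi\|_{L^2(1,N)}\le m\|\Delta_\tau\phi\|_{L^2(0,N)}.$$

*Step 2: reduction to finitely many lags.* Call $\tau\in[\theta,e^{cN}]$ *critical* if $\|\Delta_\tau P\|_{L^2(1,N)}\le3\sqrt N$. For any other $\tau$ the desired bound holds for every $\xi$, because $|\Delta_\tau\Phi|\le2$ and $b_\theta\omega\le1$. The critical lags form a closed set that does not depend on $\xi$.

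Cover $[\theta,e^{cN}]$ by at most $2e^{cN}/\eta$ closed intervals of length at most $\eta$. Consider one that contains critical lags. Let $\tau_-$ and $\tau_+$ be the smallest and largest of them, and let $\delta=\tau_+-\tau_-$. Define

$$S\phi(t)=\frac1\delta\int_0^\delta\phi(t-s)\,ds,\qquad V_\tau=S\Delta_\tau P,$$

with $S\phi=\phi$ if $\delta=0$. The operator $S$ is a contraction from $L^2(1,N)$ to $L^2(2,N)$. If $\delta>0$, then for $\tau\in[\tau_-,\tau_+]$,

$$\partial_\tau V_\tau(t)=\delta^{-1}\Delta_\delta P(t-\tau)=\delta^{-1}\big(\Delta_{\tau_+}P-\Delta_{\tau_-}P\big)(t-\tau+\tau_-).$$

Thus $\|\partial_\tau V_\tau\|_{L^2(2,N)}\le6\sqrt N/\delta$, regardless of the size of $P$.

Divide $[\tau_-,\tau_+]$ into $\lceil1/\eta\rceil$ equal parts. In each part containing a critical lag, select one and call it a *test lag*. If $\tau$ is critical and $\tau'$ is the test lag of its part, then

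$$\|V_\tau-V_{\tau'}\|_{L^2(2,N)}\le6\eta\sqrt N,\qquad |S\Delta_\tau\Phi-\Delta_{\tau'}\Phi|\le3\eta/\theta.$$

Therefore

$$\|\Delta_\tau(P+\Phi)\|_{L^2(1,N)}\ge\|V_{\tau'}+\Delta_{\tau'}\Phi\|_{L^2(2,N)}-(6+3/\theta)\eta\sqrt N.\tag{15}$$

Altogether there are at most $4e^{cN}/\eta^2$ pairs $(\tau',V_{\tau'})$. They do not depend on $\xi$, and $\|V_{\tau'}\|_{L^2(2,N)}\le3\sqrt N$.

*Step 3: one test lag.* We first claim that

$$\|\Delta_\tau\psi\|_{L^2(0,2)}\ge b_\theta\,\omega(\tau),\qquad\tau\ge\theta.\tag{16}$$

- For $\theta\le\tau\le2\theta$, the square of the left side is $2(\tau-\theta/3)$. So (16) reduces to $(5\tau-2\theta)(\tau-2\theta)\le0$, which is true.
- For $2\theta\le\tau\le1$, the right side is constant. The square of the left side is $2a_\theta^2-2\int\psi(t)\psi(t-\tau)dt$. This is nondecreasing in $\tau$, since the superlevel sets of $\psi$ are concentric intervals.
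- For $\tau\ge1$, the left side is at least $a_\theta\ge2b_\theta$.

Let $Z=\|V_{\tau'}+\Delta_{\tau'}\Phi\|^2_{L^2(2,N)}$. Cross terms have mean zero, so (16), applied to the pulses $j=2,\dots,N-2$, gives

$$\mathbf EZ\ge(N-3)\,b_\theta^2\,\omega(\tau')^2.$$

Changing $\xi_j$ affects the integrand only on

$$J_j=\big((j,j+1)\cup(j+\tau',j+\tau'+1)\big)\cap(2,N),$$

and changes $Z$ by at most $\rho_j=4\int_{J_j}(|V_{\tau'}|+2)$. Each $J_j$ has measure at most $2$, and each point lies in at most two of these sets. Hence

$$\sum_j\rho_j^2\le64\,\big\||V_{\tau'}|+2\big\|_{L^2(2,N)}^2\le1600N.$$

By McDiarmid's inequality, outside an event of probability at most $e^{-2cN}$,

$$Z\ge(N-3)\,b_\theta^2\,\omega(\tau')^2-\eta N.\tag{17}$$

*Step 4: conclusion.* If $\|P\|_{L^2(0,N)}>3\sqrt N$, then (13) holds for every $\xi$. Otherwise the same argument gives $\|P+\Phi\|^2_{L^2(0,N)}\ge(a_\theta^2-\eta)N$, outside an event of probability at most $e^{-2cN}$.

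The exceptional events for $P_1$ and $P_2$ have total probability at most $2(4e^{cN}/\eta^2+1)e^{-2cN}$, which is less than $1$ for large $N$. Take $\xi$ outside them. In (15) and (17), both $\omega(\tau)$ and $\omega(\tau')$ lie in $[1,2]$, and they differ by at most $\eta/\theta$. So (13) and (14) follow if we choose first $\eta$ small and then $N_*$ large. □

### 4.2 Construction of the uncertainty

**Theorem 4.1.** *Suppose that $d=0$, $\mu\in\mathbb R$, $\beta\ge0$, $0<\theta\le3/14$ and*

$$L\,a_\theta\,\kappa(\mu)>1,\qquad \Lambda\,b_\theta\,\kappa(\mu-\beta)>1.\tag{18}$$

*There is $c_0=c_0(r,\sigma,\mu)>0$ such that the following holds for every $h_0>0$ and every controller with reaction time $h_0e^{-\beta t}$.*

*(i) If $\mu\le0$, there are $f\in\mathcal F_L\cap\mathrm{Lip}_\Lambda$ and a nonzero $X_0\in H^2(0,1)\times H^1(0,1)$ such that the closed-loop solution satisfies*

$$\|X(t)\|\ge c_0e^{-\mu t}\|X_0\|\tag{19}$$

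*for all $t\ge0$.*

*(ii) If $\mu>0$, then for each $T<\infty$ there are $f\in\mathcal F_L$ and $X_0\ne0$ such that (19) holds on $[0,T]$.*

**Proof.** Since $a_\theta\kappa(\mu)\ge b_\theta\kappa(\mu-\beta)$, we may replace $L$ by $\min(L,\Lambda)$ and assume $L\le\Lambda$. Choose $\varepsilon\in(0,1/10]$ so that (18) remains true with its left sides multiplied by $1-3\varepsilon$. Take $c$ and $N_*$ from Lemma 4.1.

*Step 1: a partition of time.* For a large integer $n$, set

$$t_0=-2,\qquad t_{j+1}=t_j+n^{-1}e^{-\beta(t_j+2)},\qquad I_j=[t_j,t_{j+1}],$$

$$N_j=\lceil n(n+t_j)\rceil,\qquad \ell_j=|I_j|/N_j,\qquad A_j=e^{-\mu t_j}.$$

Then $t_j\to\infty$, and $\ell_j$ is nonincreasing. For large $n$ and all $j$,

$$N_j\ge N_*,\qquad |I_j|\le h_0e^{-\beta t_{j+1}},\qquad \ell_je^{cN_j}\ge t_j+2.\tag{20}$$

For the last inequality, note that $N_j\ge n(n-2)+n(t_j+2)$. Hence, for large $n$,

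$$e^{cN_j}/N_j\ge e^{cN_j/2}\ge ne^{(\beta+1)(t_j+2)}.$$

*Step 2: the signal $F$.* Let the plant be at rest for $t\le-2$. Put $u=0$ for $t<0$, and let the controller act from time $0$. The state reached at time $0$ will be $X_0$.

Suppose that $F$ has been defined up to time $t_j$. By (20), the control on $I_j$ is already determined. Let $p^0$ and $G^0$ be the functions on $(-\infty,t_{j+1}]$ that would result from taking $F=0$ on $I_j$. By (2) and (3), any other choice of $F$ on $I_j$ gives, on this half-line,

$$p=p^0+F\mathbf 1_{I_j},\qquad G=G^0+rF\mathbf 1_{I_j}+R.$$

Here $R=0$ up to time $t_j$, and $\dot R=\sigma R+\sigma(1+r)F$ on $I_j$.

Apply Lemma 4.1 with $N=N_j$ and

$$P_1(s)=\frac{p^0(t_j+\ell_js)}{A_j},\qquad P_2(s)=\frac{G^0(t_j+\ell_js)}{rA_j},$$

both extended by zero for $s>N_j$. With the resulting $\xi$, define

$$F(t)=A_j\Phi_\xi\big((t-t_j)/\ell_j\big),\qquad t\in I_j.$$

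On $I_j$ we have $|\dot R|\le CA_j$ with $C=C(r,\sigma)$. Since $\ell_j\le|I_j|\le1/n$, it follows that on $I_j$

$$|R|\le CA_j/n,\qquad|\Delta_\tau R|\le CA_j\min(\tau,1/n)\le CA_j\,\omega(\tau/\ell_j)/n.$$

Thus, if $n$ is large, then for all $j$, for $\phi=p$ and $\phi=G/r$, and for $0<\tau\le t_j+2$,

$$
\begin{aligned}
\|\phi\|_{L^2(I_j)}&\ge(1-2\varepsilon)\,a_\theta A_j|I_j|^{1/2},\\
\|\Delta_\tau\phi\|_{L^2(I_j)}&\ge(1-2\varepsilon)\,b_\theta A_j\,\omega(\tau/\ell_j)|I_j|^{1/2}.
\end{aligned}\tag{21}
$$

Induction on $j$ defines a continuous signal $F$ and a trajectory $X$ for all times.

*Step 3: separation of the trajectory.* Let $t\ge0$, $t\in I_i$ and $0<\tau\le t$. Every $I_j\subset[t-2,t]$ has $j\le i$ and $\tau\le t_j+2$. Since $\omega$ is concave with $\omega(0)=0$, and $\ell_i\le\ell_j$,

$$A_j\,\omega(\tau/\ell_j)\ge A_j\frac{\ell_i}{\ell_j}\,\omega(\tau/\ell_i)=\frac{N_j}{N_i}\,e^{(\mu-\beta)(t_i-t_j)}A_i\,\omega(\tau/\ell_i).$$

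Also $A_j=e^{\mu(t_i-t_j)}A_i$, and $N_j/N_i\to1$ uniformly over these $i,j$ as $n\to\infty$.

Apply (4) to $X(t)$ and to $X(t)-X(t-\tau)$. Use (21) with $\phi=p$ on the intervals $I_j\subset[t-1,t]$, and with $\phi=G/r$ on the intervals $I_j\subset[t-2,t-1]$. The resulting sums are Riemann sums for $\kappa(\mu)^2$ and $\kappa(\mu-\beta)^2$. Their mesh is at most $1/n$, and they omit a set of length at most $4/n$. So, for one large $n$ and all such $t,\tau$,

$$\|X(t)\|\ge(1-3\varepsilon)\,a_\theta\kappa(\mu)A_i\ge A_i/L,\tag{22}$$

$$\|X(t)-X(t-\tau)\|\ge(1-3\varepsilon)\,b_\theta\kappa(\mu-\beta)A_i\,\omega(\tau/\ell_i)\ge A_i\,\omega(\tau/\ell_i)/\Lambda.\tag{23}$$

*Step 4: the functional $f$.* Suppose that $\mu\le0$. Then $A_j$ and $A_j/\ell_j$ are nondecreasing. So $|F|\le A_i$ and $|\dot F|\le A_i/(\theta\ell_i)$ on $[0,t]$, which gives $|\Delta_\tau F(t)|\le A_i\omega(\tau/\ell_i)$. By (22) and (23),

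$$|F(t)|\le L\|X(t)\|,\qquad|F(t)-F(s)|\le\Lambda\|X(t)-X(s)\|\qquad(s,t\ge0).\tag{24}$$

We use the extension formula of McShane (1934) and then truncate:

$$f_0(Y)=\inf_{t\ge0}\big\{F(t)+\Lambda\|Y-X(t)\|\big\},$$

$$f(Y)=\max\big\{-L\|Y\|,\ \min(L\|Y\|,f_0(Y))\big\}.$$

By (24), $f_0$ is finite and $\Lambda$-Lipschitz, and $f(X(t))=f_0(X(t))=F(t)$. As $L\le\Lambda$, we have $f\in\mathcal F_L\cap\mathrm{Lip}_\Lambda$. By uniqueness, $X$ is the closed-loop solution for this $f$.

If $\mu>0$ and $t\le T$, then $A_j\le e^{\mu(T+2)}A_i$ for $j\le i$. So (24) holds on $[0,T]$ with $\Lambda e^{\mu(T+2)}$ in place of $\Lambda$. We define $f$ in the same way with this constant, taking the infimum over $[0,T]$.

Finally, on $[-2,0]$ we have $g(t-1)=0$ and hence $p=F$. Thus $p$ and $G$ are Lipschitz there, and $X_0\in H^2\times H^1$. Since $|F|\le e^{2|\mu|}$ on $[-2,0]$, Lemma 2.1 gives $\|X_0\|\le C(r,\sigma,\mu)$. For large $n$, (22) gives $\|X(t)\|\ge\frac12\kappa(\mu)e^{-\mu t}$ for $t\ge0$. This proves $X_0\ne0$ and (19). □

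### 4.3 The critical constant

Put $L_*=1/\kappa(0)$. For $L>0$, let $\mu_*(L)$ be the root of $L\kappa(\mu)=1$. For system (1) we have $\kappa(\mu)^2=(e^{4\mu}-1)/\mu$ and $L_*=1/2$.

**Theorem 4.2.** *Suppose that $d=0$, and consider controllers with constant positive reaction time.*

*(i) The supremum of the rates that can be guaranteed on $\mathcal F_L$ is $\mu_*(L)$. In particular, a positive rate can be guaranteed if and only if $L<L_*$. The supremum is unchanged if only the controllers (8) are allowed, or if all reaction times $h_0e^{-\beta t}$ are allowed.*

*(ii) If $L>L_*$, there is $\Lambda$, independent of the controller and of its reaction time, such that every controller has an exponentially growing closed-loop solution for some $f\in\mathcal F_L\cap\mathrm{Lip}_\Lambda$.*

*(iii) If $\Lambda<L_*$, a positive rate can be guaranteed on $\mathrm{Lip}_\Lambda$. If $\Lambda>\sqrt{28/5}\,L_*$, every controller has an exponentially growing closed-loop solution for some $f\in\mathrm{Lip}_\Lambda$.*

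**Proof.** (i) By Theorem 3.1, the controllers (8) guarantee every rate below $\mu_*(L)$. Suppose that a controller with reaction time $h_0e^{-\beta t}$ guarantees a rate $\mu'>\mu_*(L)$. Take $\mu\in(\mu_*(L),\mu')$. Since $a_\theta\to1$ as $\theta\to0$, we can satisfy (18) by choosing $\theta$ small and then $\Lambda$ large. Theorem 4.1 gives $c_0e^{-\mu T}\le Me^{-\mu'T}$ for every $T$, which is impossible.

(ii) Here $\mu_*(L)<0$. Make the same choices with $\beta=0$ and $\mu\in(\mu_*(L),0)$, and apply Theorem 4.1(i).

(iii) The first claim follows from $\mathrm{Lip}_\Lambda\subset\mathcal F_\Lambda$. For the second, take $\theta=3/14$, so that $b_\theta^2=5/28$. Then (18) holds with $\beta=0$, $L=\Lambda$ and $\mu<0$ close to $0$. □

## 5. Controllers with shrinking reaction time

By Theorem 4.2(i), an exponentially shrinking reaction time does not improve the guaranteed rate on $\mathcal F_L$. On $\mathrm{Lip}_\Lambda$ it removes the threshold, at least for regular initial states.

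Fix $k$ as in Theorem 3.1 for $\mu=1$ and $L=K=0$. Let $h_0=k^{-2}$ and $h(t)=h_0e^{-\beta t}$. Past values of the total disturbance can be computed from the measurements and the past input, since

$$F(s)=\dot y_1(s)-2g(s-1)-u(s),\qquad s>1.$$

We take $u=0$ on $[0,3)$ and

$$u(t)=-g(t-1)-kz(t-h_0)-F(t-h(t)),\qquad t\ge3.\tag{25}$$

This is a linear output feedback controller with reaction time $h(t)$.

**Theorem 5.1.** *Suppose that $d=0$ and $\Lambda>0$.*

*(i) If a controller with reaction time $h_0e^{-\beta t}$, for any $h_0>0$, makes the solution bounded for every $f\in\mathrm{Lip}_\Lambda$ and every $X_0\in H^2\times H^1$, then*

$$\beta\ge\tfrac5{28}\Lambda^2-\tfrac12 .$$

*(ii) There is $C_1=C_1(r,\sigma)$ such that, if $\beta\ge C_1(1+\Lambda^2)$, then under (25)*

$$\sup_{t\ge0}e^t\|X(t)\|<\infty$$

*for every $f\in\mathrm{Lip}_\Lambda$ and every $X_0\in H^2\times H^1$.*

**Proof.** (i) We have $\kappa(-\beta)^2\ge2\int_0^1e^{-2\beta s}ds\ge2/(1+2\beta)$. If the claimed inequality fails, then (18) holds with $\theta=3/14$, $L=\Lambda$ and $\mu<0$ close to $0$. Theorem 4.1(i) then gives an unbounded solution.

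(ii) Below, $M$ may depend on the solution but not on the lags $\tau,\tau_0\in(0,1]$.

Initially $p,g\in H^1(-1,0)$, and $F$ is continuous. Solving (2) step by step shows that $p$, $g$ and $u$ are locally bounded. It follows from (4) that $\|X(\tau)-X_0\|^2\le M\tau$.

On $[0,3]$, the difference $X(s+\tau)-X(s)$ solves (2) with total input $u(s+\tau)+F(s+\tau)-F(s)$. We have $\int_0^3u(s+\tau)^2ds\le M\tau$. So (5), the Lipschitz condition and Gronwall's inequality give

$$\|X(s+\tau)-X(s)\|^2\le M\tau,\qquad0\le s\le3.$$

Fix $\tau_0$ and define

$$\Omega(T)=\sup\{\|X(s+\tau)-X(s)\|:\ 0\le s\le T,\ 0\le\tau\le\tau_0\}.$$

For $s\ge3$ we have $p(s)=F(s)-F(s-h(s))-kz(s-h_0)$ and $|\dot h(s)|\le\beta e^{-3\beta}\le1$. Hence both gaps between the points

$$s-h(s)\ \le\ s-h(s+\tau)\ \le\ s+\tau-h(s+\tau)$$

are at most $\tau$. Therefore

$$|p(s+\tau)-p(s)|\le(3\Lambda+C_0k)\,\Omega(s),\qquad s\ge3,\ \tau\le\tau_0.$$

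Apply (5), in the version with $\nu=p$, to $X(\cdot+\tau)-X$. For $T\ge3$ we obtain

$$\Omega(T)^2\le M\tau_0e^{C_0T}+C_0(3\Lambda+C_0k)^2\int_3^Te^{C_0(T-s)}\Omega(s)^2ds.$$

By Gronwall's inequality,

$$\Omega(T)^2\le M\tau_0e^{\gamma T},\qquad \gamma=C_0+C_0(3\Lambda+C_0k)^2.$$

Choose $C_1$, independent of $\Lambda$, so that $C_1(1+\Lambda^2)\ge\gamma+2$. Taking $\tau_0=h(t)$ and $T=t$ gives

$$|F(t)-F(t-h(t))|\le Me^{(\gamma-\beta)t/2}\le Me^{-t},\qquad t\ge3.$$

Now $X$ is also the solution under (8) for a plant with no internal uncertainty, whose external disturbance is $F(t)$ on $[0,3)$ and $F(t)-F(t-h(t))$ afterwards. The claim follows from (9) with $\mu=1$. □

## 6. The anti-stable wave equation

We now replace the left boundary condition in (1) by

$$w_x(0,t)=-qw_t(0,t),\qquad q>0,\ q\ne1.\tag{26}$$

**Theorem 6.1.** *Theorems 3.1, 4.1, 4.2 and 5.1 hold for the plant with boundary condition (26), with $r=(1+q)/(1-q)$ and $\sigma=0$. In particular, $\mu_*(L)$ is the real root of*

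$$L^2\,\frac{e^{2\mu}-1}{\mu}\Big(1+\Big(\frac{1+q}{1-q}\Big)^2e^{2\mu}\Big)=1,$$

*with the left side extended continuously at $\mu=0$. A controller with positive reaction time can guarantee a positive rate on $\mathcal F_L$ if and only if*

$$L<L_*=\frac{|1-q|}{2\sqrt{1+q^2}}.$$

**Proof.** In travelling waves, (26) reads $p(t-1)-g(t)=-q(p(t-1)+g(t))$. This is the second equation of (2) with the stated $r$ and $\sigma$, and $r\notin\{0,-1\}$. The other equations are unchanged, so Sections 2–5 apply. The formulas follow from (7) and $1+r^2=2(1+q^2)/(1-q)^2$. □

## 7. Conclusion

For both plants, tolerance of an arbitrarily large internal uncertainty is lost once the controller has a constant positive reaction time, and it is not recovered as that time tends to zero. Under a linear growth bound we found the exact threshold and the exact supremum of the uniform decay rates. Neither nonlinear control nor full state measurement improves these values over linear feedback from the two displacements.

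Under a Lipschitz bound we located the threshold within the factor $\sqrt{28/5}<2.37$. For regular initial states, an exponentially shrinking reaction time removes this threshold, and for large $\Lambda$ the required exponent is of order $\Lambda^2$. The exact constants in these last two statements remain open.
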